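\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{exe}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\LSC}{\mathrm{LSC}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\K}{\mathcal K}
\newcommand{\cont}{\mathfrak c}
\newcommand{\pf}{\noindent{\bf Proof.~}}
\newcommand{\finpf}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\bigbreak}

\begin{document}
\begin{center}
{\large\sc Wijsman convergence and test sets for slice convergence}
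\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
Lassonde proved that a sequence of lower semicontinuous functions is slice
convergent exactly when all its continuous linear perturbations are Wijsman
convergent. We determine how many perturbations are needed in an
infinite-dimensional separable Banach space $X$.
In the first part, we show that only norm dense sets of perturbations suffice
if $X$ fails the Schur property, and that this is false in $\ell_1$.
In the second part, we treat convex functions. Every weak$^*$ closed affine
subspace of finite codimension then suffices, and a finite set suffices if and
only if the corresponding translates of the set of weak$^*$ Kadec points cover
$X^*$. If $X^*$ is separable, the least number of perturbations is one of
$1,2,\ldots,\aleph_0$, and each value is attained by a dense set of equivalent
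norms. If $X^*$ is not separable, this number is the continuum for every norm.

\medbreak\noindent
\textbf{Keywords:} Wijsman convergence, slice convergence, linear perturbation,
subdifferential stability, Kadec property, renorming.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 49J45, 49J52, 46B03, 46B20.

\section{Introduction}

Lassonde \cite[Theorem 3.4]{Las18} showed that a sequence $(f_n)_n$ of lower
semicontinuous functions is slice convergent to $f$ if and only if
$(f_n-p)_n$ is Wijsman convergent to $f-p$ for \emph{all} $p\in X^*$.
This equivalence takes him from the stability of slopes under Wijsman
convergence to the stability of Fr\'echet subgradients under slice convergence
\cite[Theorems 5.1 and 6.3]{Las18}. We ask how far the word ``all'' can be
weakened. Call $D\subset X^*$ a \emph{test set} if Wijsman convergence for the
perturbations $p\in D$ forces slice convergence. Norm dense sets are always
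test sets. All our results concern sequences of functions on a separable space.

In the first part, we show that for general lower semicontinuous functions
there are no other test sets, provided $X$ fails the Schur property.
If $X$ is infinite-dimensional and $X^*$ is separable, the set of
perturbations for which Wijsman convergence holds can even be an arbitrary
closed set (Theorem~\ref{dense}). In $\ell_1$, on the other hand, the
complement of any bounded set is a test set.

In the second part, we consider convex functions, for which much smaller sets
suffice. We characterize the norm separable test sets (Theorem~\ref{criterion})
and the finite ones (Theorem~\ref{finite}), and we show that every weak$^*$
closed affine subspace of finite codimension is a test set
(Theorem~\ref{codim}). We then find all possible values of the least
cardinality $t(X)$ of a test set (Theorems~\ref{renorm} and~\ref{continuum}):

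\smallskip
{\em Let $X$ be infinite-dimensional and separable. If $X^*$ is separable, then
$t(X)\le\aleph_0$, and each of the values $1,2,\ldots,\aleph_0$ is attained by a
dense set of equivalent norms. Otherwise $t(X)=2^{\aleph_0}$.}

\smallskip\noindent
In the convex counterexamples, some subgradient of $f$ stays at a fixed
distance from all subgradients of all the $f_n$. These lower bounds therefore
apply to the stability of subdifferentials as well.

The closest earlier result is due to Borwein and Vanderwerff \cite{BV94}:
Wijsman and slice convergence of closed convex sets coincide precisely when the
weak$^*$ and norm topologies agree on the dual sphere. In essence, this is the
case $t(X)=1$. Beer \cite{Bee94} recovered slice convergence of convex sets by
varying the norm rather than the perturbation. We know of no earlier result
on the range between one perturbation and all of them.

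\medbreak
{\it Notation.}
Throughout, $X$ is a real, separable, infinite-dimensional Banach space, and
$(y_j)_{j\ge1}$ is a dense sequence in $X$. We write $B_\lambda(y)$ for the
closed ball of center $y$ and radius $\lambda$, and $d_S$ or $d(\cdot,S)$ for
the distance to a set $S$. The class of lower semicontinuous (lsc) functions
$X\to\R\cup\{\infty\}$ is $\LSC(X)$. Its proper convex members form
$\Gamma(X)$, and $\partial$ is the subdifferential of convex analysis.
The space $X$ has the \emph{Schur property} if its weakly null sequences are
norm null. We put $\cont:=2^{\aleph_0}$.

\section{Wijsman convergence and linear perturbations}

Give $X\times\R$ the max norm. Wijsman convergence of $(f_n)_n$ to $f$ means
that $d(z,\epi f_n)\to d(z,\epi f)$ for every $z\in X\times\R$. For
$f_n,f\in\LSC(X)$, we set
$$
W:=\{\,p\in X^*: (f_n-p)_n \text{ is Wijsman convergent to } f-p\,\}.
$$
Slice convergence was extended to lsc functions by Geoffroy and Lassonde
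\cite{GL00,GL03}. On $\Gamma(X)$ it is the classical notion
(see \cite{Bee93}). We use these convergences only through the following
statement.

\begin{fact}[{\cite[Proposition 3.2, Theorems 3.4 and 4.1]{Las18}}]\label{basic}
Let $f_n,f\in\LSC(X)$. Then $(f_n)_n$ is slice convergent to $f$ if and only if
$W=X^*$. Moreover, $p\in W$ if and only if both of the following hold:
\begin{itemize}
\item[$(\mathrm R)$] for every $x\in X$, there are $x_n\to x$ with
$f_n(x_n)\to f(x)$;
\item[$(\mathrm L_p)$] for every $y\in X$ and $0\le\lambda<\mu$,
$\displaystyle\ \inf_{B_\mu(y)}(f-p)\le\liminf_n\inf_{B_\lambda(y)}(f_n-p)$.
\end{itemize}
\end{fact}

Condition (R) does not involve $p$. If it holds and $p\notin W$, there are
$y\in X$, $0\le\lambda<\mu$, $\gamma\in\R$, $\delta>0$, indices
$n_1<n_2<\cdots$ and points $z_k\in B_\lambda(y)$ such that
\begin{equation}\label{fail}
(f_{n_k}-p)(z_k)\le\gamma-\delta\ \text{ for all }k,
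\qquad f-p\ge\gamma\ \text{ on }B_\mu(y).
\end{equation}

\begin{defn}
A set $D\subset X^*$ is a \emph{test set} for a class
$\mathcal C\subset\LSC(X)$ if, for all $f_n,f\in\mathcal C$, the inclusion
$D\subset W$ implies $W=X^*$.
\end{defn}

\begin{lem}\label{closed}
The set $W$ is norm closed. Hence every norm dense set is a test set for
$\LSC(X)$.
\end{lem}
\pf
Replacing $p$ by $p'$ changes each side of $(\mathrm L_p)$ by at most
$\|p-p'\|(\|y\|+\mu)$.
\finpf

\section{Test sets for lower semicontinuous functions}

We shall lower a function near the terms of a weakly null sequence. The
sequence must not fit into balls that are much smaller than the unit ball.
The function $\tau$ used below to obtain such a sequence is a type in the sense
of Krivine and Maurey \cite{KM81}.

\begin{lem}\label{seq}
If $X$ fails the Schur property, there is a weakly null sequence
$(u_n)_n\subset B_1(0)$ such that $\liminf_n\|u_n-y\|\ge2/3$ for every $y\in X$.
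\end{lem}
\pf
Take a weakly null sequence of unit vectors $v_n$. By Ramsey's theorem, we may
assume that the distances $\|v_n-v_m\|$, $n\ne m$, are either all at least
$4/3$ or all less than $4/3$. In the first case, $u_n:=v_n$ works.

In the second case, pass to a subsequence such that
$\tau(y):=\lim_m\|v_m-y\|$ exists for every $y$. The function $\tau$ is convex
and continuous, hence weakly lsc, and $\tau(0)=1$. Also
$\tau(v_n-y)\ge\|v_n-y\|$, because $(v_m)_m$ is weakly null. Therefore
$$
\liminf_n\tau(v_n-y)\ge\max\{\tau(-y),\tau(y)\}\ge1 .
$$
Choose $m(n)>n$ such that
$\|v_n-v_{m(n)}-y_j\|\ge\tau(v_n-y_j)-1/n$ for all $j\le n$. By density,
$\liminf_n\|v_n-v_{m(n)}-y\|\ge1$ for every $y\in X$. So
$u_n:=\frac34(v_n-v_{m(n)})$ works.
\finpf

\begin{prop}\label{holes}
Assume that $X$ fails the Schur property. Let $\emptyset\ne J\subset\N$, and let
$p_j\in X^*$ and $\eps_j>0$ for $j\in J$. There are continuous functions
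$f_n,f:X\to\R$, with $f_n\to f$ pointwise, such that:

{\rm (a)} $p\notin W$ if $\|p-p_j\|<\eps_j/2$ for some $j\in J$;

{\rm (b)} $p\in W$ if $\|p-p_j\|\ge6\eps_j$ for all $j\in J$.
\end{prop}
\pf
We first need a continuous function $h\le0$ that is unbounded below on every
ball of radius $1/24$. Since balls are not compact, there is an unbounded
continuous function $h_0\le0$ vanishing outside $B_{1/200}(0)$. Take
$h:=\sum_{z\in Z}h_0(\cdot-z)$, where $Z$ is a maximal $1/48$-separated subset
of $X$.

Let $(u_n)_n$ be given by Lemma~\ref{seq}. Fix a unit vector $e$, and put
$a_j:=10je$ and $O:=\bigcup_{j\in J}B_{13/12}(a_j)$. Let $\chi$ be continuous,
equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define
\begin{align*}
f(x)&:=\sum_{j\in J}\chi(\|x-a_j\|)\bigl(\eps_j+p_j(x-a_j)\bigr)+d_O(x)h(x),\\
f_n(x)&:=f(x)-\sum_{j\in J}\eps_j\bigl(1-24n\|x-a_j-u_n\|\bigr)^+ .
\end{align*}
On $B_{13/12}(a_j)$ we have $f(x)=\eps_j+p_j(x-a_j)$, so for every $p\in X^*$,
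\begin{equation}\label{plateau}
\inf_{B_r(a_j)}(f-p)=\eps_j-r\|p-p_j\|-p(a_j),\qquad 0\le r\le13/12 .
\end{equation}
Moreover, $f-p$ is unbounded below on every ball of radius $1/24$ at positive
distance from $O$. For each $x$, Lemma~\ref{seq} gives $f_n(x)=f(x)$
eventually, so (R) holds.

\smallbreak
(a) We have $(f_n-p)(a_j+u_n)=(p_j-p)(u_n)-p(a_j)\to-p(a_j)$. By
\eqref{plateau}, condition $(\mathrm L_p)$ fails for $y=a_j$, $\lambda=1$ and
$\mu=13/12$.

\smallbreak
(b) Suppose that \eqref{fail} holds. Then $f_{n_k}(z_k)\ne f(z_k)$. Since
$(z_k)_k$ is bounded, we may assume that, for a single index $j$,
$$
\|z_k-a_j-u_{n_k}\|\le\frac1{24n_k}\quad\text{for all }k.
$$
Thus $z_k\to a_j$ weakly and $f_{n_k}(z_k)\ge p_j(z_k-a_j)\to0$. It follows that
$$
\gamma>-p(a_j),\qquad s:=\|y-a_j\|\le\lambda,\qquad\lambda\ge2/3,
$$
where the last inequality comes from Lemma~\ref{seq}.

If $s+\lambda\le7/6$, then $\lambda-s\ge1/6$, so $B_\lambda(y)$ contains
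$B_{1/6}(a_j)$. By \eqref{plateau}, the infimum of $f-p$ on the latter ball is
at most $-p(a_j)<\gamma$. This contradicts \eqref{fail}.

Suppose now that $s+\lambda>7/6$. If $\lambda>2$, replace $B_\lambda(y)$ by its
image under the homothety of center $a_j$ and ratio $2/\lambda$, which is a
subset of it. We may thus assume that $s\le\lambda\le2$ and $s+\lambda>7/6$.
Write $y-a_j=se'$ with $\|e'\|=1$. The ball of radius $1/24$ centered at
$y+(\lambda-1/24)e'$ lies in $B_\lambda(y)$. The distances of its points to
$a_j$ lie between $s+\lambda-1/12>13/12$ and $4$. This ball is therefore at
positive distance from $O$, and $f-p$ is unbounded below on it. This again
contradicts \eqref{fail}.
\finpf

\begin{theorem}\label{dense}
{\rm (a)} If $X$ fails the Schur property, the test sets for $\LSC(X)$ are
exactly the norm dense subsets of $X^*$.

{\rm (b)} If $X^*$ is separable, every norm closed subset of $X^*$ is the set
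$W$ of some continuous functions $f_n,f$ with $f_n\to f$ pointwise.
\end{theorem}
\pf
(a) Dense sets are test sets by Lemma~\ref{closed}. If $D$ misses the ball of
center $p_1$ and radius $6\eps_1$, Proposition~\ref{holes} with $J=\{1\}$ gives
$D\subset W$ and $p_1\notin W$.

(b) The space $X$ fails the Schur property: take a unit vector annihilated by
the first $n$ terms of a dense sequence of $X^*$, for each $n$. Let $F\ne X^*$
be closed, the case $F=X^*$ being trivial. For each $p\notin F$, choose
$\eps(p)>0$ such that the ball of center $p$ and radius $6\eps(p)$ misses $F$.
Countably many of the open balls of center $p$ and radius $\eps(p)/2$ cover
$X^*\setminus F$. Proposition~\ref{holes}, applied to this countable family,
gives $W=F$.
\finpf

The function $f$ in Proposition~\ref{holes} is unbounded below on some balls.
In Hilbert space, Lipschitz functions suffice for Theorem~\ref{dense}(a).

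\begin{exe}
Let $X=\ell_2$, with canonical basis $(e_n)_n$, and let $\eps>0$. Let $\phi$ be
equal to $1$ on $[0,3/2]$, equal to $-5$ on $[2,\infty)$, and affine on
$[3/2,2]$. Consider the bounded Lipschitz functions
$$
f(x):=\eps\phi(\|x\|),\qquad f_n(x):=f(x)-\eps(1-2n\|x-e_n\|)^+ .
$$
Then (R) holds, and $0\notin W$ because $f_n(e_n)=0$. We claim that $p\in W$
whenever $\|p\|\ge3\eps$.

Otherwise, \eqref{fail} gives $z_k-e_{n_k}\to0$ as above. Hence $\gamma>0$ and
$\lambda^2\ge s^2+1$, where $s:=\|y\|$. It suffices to show that the infimum of
$f-p$ on $B_\lambda(y)$ is at most $0$. This ball contains $B_{1/(2s+1)}(0)$,
which settles the case $\|p\|\ge(2s+1)\eps$. In the other case $s>1$. Take
$x=\frac3{2s^2}y+x'$, with $x'$ orthogonal to $y$ and $p$ and with $\|x\|=2$.
Then $\|x-y\|^2=s^2+1\le\lambda^2$ and
$$
f(x)-p(x)\le-5\eps+\frac{3\|p\|}{2s}<0.
$$
Adding a linear functional to $f_n$ and $f$ moves the exceptional ball to any
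desired center.
\end{exe}

The hypothesis of Theorem~\ref{dense}(a) cannot be dropped.

\begin{exe}
In $X=\ell_1$, the complement of any bounded subset of $X^*$ is a test set for
$\LSC(X)$. Indeed, suppose that $W$ contains such a complement and that
$W\ne X^*$. After subtracting a linear functional from $f_n$ and $f$, we may
assume that $0\notin W$ and that $W$ contains the sphere of center $0$ and some
radius $R>0$. Take the data of \eqref{fail} for $p=0$, with
$\|z_k-y\|\to\rho\le\lambda$. Fix $\eta\in(0,\mu-\rho)$ with $2R\eta<\delta$.

By the gliding hump argument, we may pass to a subsequence with the following
property. Up to an error as small as we wish, $z_k-y$ is the sum of a fixed
vector supported in a finite set $I_0$ and a vector supported in a finite set
$I_k$, where $I_0,I_1,\ldots$ are disjoint. Matching signs on these sets gives
a unit vector $u\in\ell_\infty$ such that $u(z_k-y)\ge\rho-\eta$ for large $k$.
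For $p:=Ru$ and large $k$, we get $z_k\in B_{\rho+\eta/2}(y)$ and
$$
(f_{n_k}-p)(z_k)\le\gamma-\delta-p(y)-R(\rho-\eta),
$$
whereas $f-p\ge\gamma-p(y)-R(\rho+\eta)$ on $B_{\rho+\eta}(y)$. So
$(\mathrm L_p)$ fails, a contradiction.
\end{exe}

\section{Test sets for convex functions}

We call $v\in X^*$ a \emph{Kadec point} if $\|w_k\|\to0$ for every weak$^*$
null sequence $(w_k)_k$ with $\limsup_k\|v+w_k\|\le\|v\|$. The set of Kadec
points is denoted by $\K$. The dual norm is \emph{weak$^*$ Kadec} if $\K=X^*$.
What matters for a set of perturbations is whether a single sequence in $X$
detects a failure of the Kadec property for all of them.

\begin{defn}
An \emph{obstruction} for $D\subset X^*$ consists of $q\in X^*$, a sequence
$(x_k)_k\subset B_1(0)$ and a number $\delta>0$ such that, for every $p\in D$,
some weak$^*$ null sequence $(w_k)_k$ satisfies
\begin{equation}\label{obs}
\limsup_k\|q-p+w_k\|\le\|q-p\|,\qquad\liminf_kw_k(x_k)\ge\delta .
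\end{equation}
\end{defn}

The duality between Wijsman convergence and weak$^*$ convergence with control
of the norms, on which the next proof rests, goes back to \cite{BV94}.

\begin{theorem}\label{criterion}
Let $D\subset X^*$ be nonempty.

{\rm (a)} If $D$ has no obstruction, it is a test set for $\Gamma(X)$.

{\rm (b)} If $D$ is norm separable and has an obstruction
$(q,(x_k)_k,\delta)$, it is not a test set for $\Gamma(X)$. More precisely,
there are convex Lipschitz functions $f_n$ such that, with $f:=q$,
$$
D\subset W,\qquad q\notin W,\qquad
d(q,\partial f_n(x))\ge\delta/2\ \text{ for all }n\text{ and }x.
$$
\end{theorem}
\pf
(a) Let $f_n,f\in\Gamma(X)$ satisfy $D\subset W$ and $p_0\notin W$. We construct
an obstruction. Since (R) holds, we may take the data of \eqref{fail} for
$p_0$; we denote the center of the balls by $y_0$.

The convex function $f-p_0-\gamma$ is nonnegative on $B_\mu(y_0)$ and has a
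continuous affine minorant. As $\mu>\lambda$, it majorizes the continuous
concave function $-L\,d_{B_\lambda(y_0)}$ for $L$ large. By the sandwich
theorem, a continuous affine function lies between the two. Hence there are
$q\in X^*$ and $\beta\in\R$ such that $q-\beta\le f$ on $X$ and
$q-\beta\ge p_0+\gamma$ on $B_\lambda(y_0)$. In particular,
\begin{equation}\label{below}
f_{n_k}(z_k)\le q(z_k)-\beta-\delta\quad\text{for all }k.
\end{equation}

Fix $p\in D$ and put $v:=q-p$. We claim that, for every $y\in X$,
\begin{equation}\label{primal}
\limsup_k\,\bigl[v(y-z_k)-\|v\|\,\|y-z_k\|\bigr]\le-\delta .
\end{equation}
It is enough to consider a subsequence along which $v(z_k)\to a$ and
$\|y-z_k\|\to\rho$. For any $\mu'>\rho$, condition $(\mathrm L_p)$ and
\eqref{below} give
$$
v(y)-\mu'\|v\|-\beta\le\inf_{B_{\mu'}(y)}(f-p)
\le\liminf_k(f_{n_k}-p)(z_k)\le a-\beta-\delta .
$$
Letting $\mu'\downarrow\rho$ proves the claim.

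Let $C_j:=\conv\{\pm jy_1,\ldots,\pm jy_j\}$. The bracket in \eqref{primal} is
Lipschitz in $y$, uniformly in $k$, and $C_j$ is compact. So for each $j$, the
maximum of the bracket over $C_j$ is at most $-\delta/2$ when $k$ is large.
The bracket is the minimum of $w(z_k-y)$ over the weak$^*$ compact convex set
$\{w:\|v+w\|\le\|v\|\}$. By the minimax theorem, for each $j$ and all large $k$
there is $w\in X^*$ with
$$
\|v+w\|\le\|v\|,\qquad w(z_k)+j\max_{i\le j}|w(y_i)|\le-\delta/2 .
$$
Let $j=j(k)$ tend to infinity slowly enough, and denote by $w_k$ the resulting
functionals. They are bounded, as are the $z_k$, so $w_k(y_i)\to0$ for every
$i$. Thus $(w_k)_k$ is weak$^*$ null, and $w_k(-z_k)\ge\delta/2$ eventually.
With $R:=1+\sup_k\|z_k\|$, the triple $(q,(-z_k/R)_k,\delta/(2R))$ is an
obstruction for $D$.

\smallbreak
(b) Let $(p_i)_{i\ge1}$ be a dense sequence in $D$, with repetitions allowed,
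and let $(w_k^i)_k$ satisfy \eqref{obs} for $p_i$. Choose $k(1)<k(2)<\cdots$
such that
$$
|w^i_{k(n)}(y_j)|\le1/n,\qquad w^i_{k(n)}(x_{k(n)})\ge\delta/2
\qquad\text{for all }i,j\le n.
$$
Put $f_n:=q+\max_{i\le n}w^i_{k(n)}$. Condition (R) holds: approximate $x$ by a
nearest point among $y_1,\ldots,y_n$. For $v:=q-p_i$ and $n\ge i$, we have
$$
\inf_{B_\lambda(y)}(f_n-p_i)\ge(v+w^i_{k(n)})(y)-\lambda\|v+w^i_{k(n)}\| .
$$
The lower limit of the right-hand side is at least
$v(y)-\lambda\|v\|=\inf_{B_\lambda(y)}(f-p_i)$. Hence $p_i\in W$, and
$D\subset W$ by Lemma~\ref{closed}.

On the other hand, $f-q=0$ and $(f_n-q)(-x_{k(n)})\le-\delta/2$, so $q\notin W$.
Finally, every element of $\partial f_n(x)-q$ is a convex combination of the
$w^i_{k(n)}$, $i\le n$. Its value at $x_{k(n)}$ is therefore at least
$\delta/2$.
\finpf

When $X^*$ is separable, Theorem~\ref{criterion} describes all the test sets
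for $\Gamma(X)$. The next two results draw explicit consequences from it and
do not assume that $X^*$ is separable.

\begin{theorem}\label{codim}
Every nonempty weak$^*$ closed affine subspace of $X^*$ of finite codimension
is a test set for $\Gamma(X)$. In particular, so is every nonempty weak$^*$
open set.
\end{theorem}
\pf
Let $D=p_0+E^\perp$, where $E\subset X$ is finite-dimensional, and suppose that
$(q,(x_k)_k,\delta)$ is an obstruction for $D$. Put $A:=q-D$, choose $v_0\in A$
and $R>\|v_0\|$, and let $M:=\{v\in A:\|v\|\le R\}$. With the weak$^*$ topology,
$M$ is a compact metrizable space. The functions
$$
g_N(v):=\sup_{k\ge N}v(x_k),\qquad N\ge1,
$$
are bounded and lsc on $M$. By Baire's theorem, they have a common point of
continuity $v\in M$. Let $(w_k)_k$ satisfy \eqref{obs} for $p=q-v$.

We move $v+w_k$ into $M$ by a small correction. The restrictions $w_k|_E$ tend
to $0$ in norm, so they have extensions $e_k\in X^*$ with $\|e_k\|\to0$. Then
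$v+w_k-e_k\in A$ and $\limsup_k\|v+w_k-e_k\|\le R$. Since $\|v_0\|<R$, there are
$t_k\to0$ in $[0,1]$ such that
$$
v_k:=(1-t_k)(v+w_k-e_k)+t_kv_0\in M .
$$
Thus $\|v_k-v-w_k\|\to0$, and $v_k\to v$ weak$^*$. For every $N$,
$$
\limsup_kv(x_k)+\delta\le\limsup_kv_k(x_k)\le\lim_kg_N(v_k)=g_N(v).
$$
This is impossible, since $g_N(v)\to\limsup_kv(x_k)$. The conclusion follows
from Theorem~\ref{criterion}(a).
\finpf

\begin{exe}
Finite codimension cannot be dispensed with. Let $Z$ be any closed subspace of
infinite codimension in $X^*=\ell_2$. Take an orthogonal decomposition
$\ell_2=Z\oplus\R q\oplus H$ with $\|q\|_2=1$, and renorm $X$ so that the dual
norm of $z+tq+h$ is $\max\{\|z\|_2,|t|,\|h\|_2\}$. If $(w_k)_k$ is orthonormal
in $H$, then $(q,(w_k)_k,1)$ is an obstruction for $Z$. So $Z$ is not a test
set for this norm.
\end{exe}

\begin{theorem}\label{finite}
A finite set $D\subset X^*$ is a test set for $\Gamma(X)$ if and only if
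$\K+D=X^*$.
\end{theorem}
\pf
If $(q,(x_k)_k,\delta)$ is an obstruction, then $q-p\notin\K$ for all $p\in D$.
So $\K+D=X^*$ is sufficient, by Theorem~\ref{criterion}(a).

Conversely, let $D=\{p_1,\ldots,p_m\}$ and $q\notin\K+D$. There are numbers
$0<a<b$, weak$^*$ null sequences $(w^i_k)_k$ and unit vectors $z^i_k$ such that
$$
\limsup_k\|q-p_i+w^i_k\|\le\|q-p_i\|,\qquad
\|w^i_k\|\le b,\qquad w^i_k(z^i_k)\ge a .
$$
Pass to a subsequence of $((w^i_k,z^i_k))_k$ successively for $i=2,\ldots,m$,
so that $|w^i_k(z^j_k)|\le1/k$ whenever $j<i$. Put $\theta:=a/(4b)$ and
$x_k:=\sum_{j=1}^m\theta^jz^j_k$. Then $\|x_k\|\le1$ and
$$
w^i_k(x_k)\ge a\theta^i-b\sum_{j>i}\theta^j-\frac1k
\ge\frac23\,a\theta^m-\frac1k .
$$
Hence $(q,(x_k)_k,a\theta^m/2)$ is an obstruction, and
Theorem~\ref{criterion}(b) applies.
\finpf

\section{The number of perturbations}

Let $t(X)$ be the least cardinality of a test set for $\Gamma(X)$. By
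Lemma~\ref{closed}, it does not exceed the density character of $X^*$. By
Theorem~\ref{finite}, $t(X)=1$ exactly when the dual norm is weak$^*$ Kadec,
in agreement with \cite{BV94}.

\begin{exe}
For $X=c_0$ or $X=\ell_r$, $1<r<\infty$, the dual norm is weak$^*$ Kadec, so
$t(X)=1$. For the space $c$ of convergent sequences, $t(c)=\aleph_0$. Indeed,
identify $c^*$ with $\ell_1(\N\cup\{\infty\})$, with unit vectors $e_k$ and
$e_\infty$. If $v_\infty\ne0$, the weak$^*$ null sequence
$w_k:=v_\infty(e_k-e_\infty)$ shows that $v\notin\K$. So $\K$ lies in a
hyperplane, and finitely many of its translates cannot cover $c^*$.
\end{exe}

Every finite value also occurs, on every space with separable dual. We flatten
the dual ball in the usual way, by taking a maximum with a seminorm of finite
rank. We then restore the Kadec property outside a prescribed union of
hyperplanes.

\begin{theorem}\label{renorm}
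Assume that $X^*$ is separable, and let $k\in\{1,2,\ldots,\aleph_0\}$. Every
equivalent norm on $X$ can be approximated, uniformly on bounded sets, by
equivalent norms for which $t(X)=k$.
\end{theorem}
\pf
There is an equivalent dual norm on $X^*$ which is locally uniformly rotund,
hence weak$^*$ Kadec \cite[Theorem II.2.6]{DGZ93}. Adding a small multiple of
it to the given dual norm yields a weak$^*$ Kadec dual norm $|\cdot|$, as close
as we wish to the given one. This settles the case $k=1$. We also write
$|\cdot|$ for the corresponding norm on $X$.

Let $m\ge1$ and $0<\eps<1$. Choose $x_0\in X$ and $u\in X^*$ with
$|x_0|=|u|=u(x_0)=1$. Choose linearly independent $x_1,\ldots,x_m\in\ker u$ with
$\sum_{i\ge1}|x_i|\le\eps$. Define a weak$^*$ continuous map
$T:X^*\to\R^{m+1}$ by
$$
Tv:=\bigl((1+\eps)v(x_0),v(x_1),\ldots,v(x_m)\bigr).
$$
For the Euclidean norm $|\cdot|_2$, we have $|Tv|_2\le(1+2\eps)|v|$ and
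$|Tu|_2>|u|$. Let
$$
Q:=\{(\xi_0,\ldots,\xi_m)\in\R^{m+1}:\xi_1\cdots\xi_m=0\}.
$$
For a unit vector $a\notin Q$, put
$$
\gamma(a):=\max\{|\langle a,\xi\rangle|:\xi\in Q,\ |\xi|_2=1\}<1,
\qquad\theta(a):=\eps(1-\gamma(a))>0 .
$$
Both functions are continuous. Take a sequence $(a_l)_{l\ge1}$ dense in the set
of these unit vectors, and define
\begin{align*}
b_0(v)&:=\max\{|v|,|Tv|_2\},\\
b_l(v)&:=\max\{b_0(v),\,|\langle a_l,Tv\rangle|+\theta(a_l)|v|\},\qquad l\ge1,\\
b(v)&:=\sum_{l\ge0}2^{-l-1}b_l(v).
\end{align*}
All these norms are weak$^*$ lsc and lie between $|\cdot|$ and
$(1+3\eps)|\cdot|$. They are therefore duals of equivalent norms on $X$.

\smallbreak
We claim that the set of points that are not Kadec points for $b$ is
$$
N:=\{v\in X^*:\ |v|<|Tv|_2,\ Tv\in Q\}.
$$
Let $v\in N$. Choose $w_n$ vanishing on $x_0,\ldots,x_m,y_1,\ldots,y_n$, with
$|w_n|=|Tv|_2-|v|$. Then $(w_n)_n$ is weak$^*$ null, $Tw_n=0$ and
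$|v+w_n|\le|Tv|_2$. Moreover,
$$
|\langle a_l,Tv\rangle|+\theta(a_l)|v+w_n|
\le\bigl(\gamma(a_l)+\theta(a_l)\bigr)|Tv|_2\le|Tv|_2 .
$$
Thus $b(v+w_n)=|Tv|_2=b(v)$, and $v$ is not a Kadec point.

Now let $v\notin N$, and let $v_n\to v$ weak$^*$ with $\limsup_nb(v_n)\le b(v)$.
Each term of the series defining $b$ is weak$^*$ lsc, and so is the sum of the
remaining terms. Hence $b_l(v_n)\to b_l(v)$ for every $l$. If $|v|\ge|Tv|_2$,
the case $l=0$ gives $\limsup_n|v_n|\le|v|$. Otherwise $Tv\notin Q$ and
$b_0(v)=|Tv|_2$. For $a_l$ close enough to $Tv/|Tv|_2$, we then have
$$
b_l(v)=|\langle a_l,Tv\rangle|+\theta(a_l)|v| .
$$
Since $Tv_n\to Tv$, we obtain $\limsup_n|v_n|\le|v|$ again. In both cases
$v_n\to v$ in norm, because $|\cdot|$ is weak$^*$ Kadec. The claim is proved.

\smallbreak
We now apply Theorem~\ref{finite} to $b$. Given $p_1,\ldots,p_m\in X^*$, choose
$q_0$ with $q_0(x_i)=p_i(x_i)$ for $1\le i\le m$, and let $q:=q_0+su$. Then
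$T(q-p_i)\in Q$ for all $i$. For large $s$, we also have
$|q-p_i|<|T(q-p_i)|_2$. So $q-p_i\in N$ for all $i$, and no set of at most $m$
elements is a test set.

Next choose $e\in X^*$ with $e(x_i)=1$ for $1\le i\le m$, and let
$D:=\{0,e,\ldots,me\}$. For any $q$ and each $i$, at most one $p\in D$ satisfies
$(q-p)(x_i)=0$. Hence $T(q-p)\notin Q$ for some $p\in D$, and $q-p$ is a Kadec
point. So $D$ is a test set, and $t(X)=m+1$.

\smallbreak
Finally, use $b_0$ in place of $b$. The same sequences $(w_n)_n$ show that no
$v$ with $|v|<|Tv|_2$ is a Kadec point. For a finite set $D$ and large $s$, this
applies to every $v\in su-D$. So no finite set is a test set, and
$t(X)=\aleph_0$.
\finpf

When $X^*$ is not separable, we need a lower bound for uncountable sets $D$,
and the diagonal argument of Theorem~\ref{criterion}(b) is no longer available.
We use instead the following consequence of Stegall's construction.

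\begin{fact}[{\cite[Theorem 1]{Ste75}}]\label{stegall}
Assume that $X^*$ is not separable. There is a subset $\Delta$ of the unit ball
of $X^*$ which, in the weak$^*$ topology, can be identified with the Cantor
space $\{0,1\}^\N$ in such a way that the following holds. For every cylinder
$U\subset\Delta$, obtained by fixing an initial segment of coordinates, there
is $x_U\in B_2(0)$ with
$$
v(x_U)\ge3/4\ \text{ for }v\in U,\qquad
v(x_U)\le1/4\ \text{ for }v\in\Delta\setminus U .
$$
\end{fact}

\begin{theorem}\label{continuum}
If $X^*$ is not separable, then $t(X)=\cont$. More precisely, let $D\subset X^*$
have cardinality less than $\cont$. There are continuous sublinear functions
$f_n$, increasing pointwise to a continuous sublinear function $f$, and there
is $q\in\partial f(0)$, such that
$$
D\subset W,\qquad q\notin W,\qquad
d(q,\partial f_n(x))\ge1/4\ \text{ for all }n\text{ and }x.
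$$
\end{theorem}
\pf
Since $X^*$ has cardinality $\cont$, only the second statement needs proof. Let
$S$ be a nonempty weak$^*$ compact convex subset of the dual unit ball, and let
$\sigma_S(x):=\max_{v\in S}v(x)$. By the minimax theorem,
\begin{equation}\label{mS}
m_S(p,y,\lambda):=\inf_{B_\lambda(y)}(\sigma_S-p)
=\max_{v\in S}\,\bigl[(v-p)(y)-\lambda\|v-p\|\bigr].
\end{equation}
For fixed $p$, this function is Lipschitz in $(y,\lambda)$, with a constant
independent of $S$.

Let $C$ be the weak$^*$ closed convex hull of the set $\Delta$ of
Fact~\ref{stegall}. For each triple $(p,y_j,\lambda)$ with $p\in D$ and
$\lambda\ge0$ rational, choose a maximizer $v\in C$ in \eqref{mS} for $S=C$.
Choose also a Borel probability measure $\nu$ on $\Delta$ with barycenter $v$.
There are fewer than $\cont$ triples, and each measure has at most countably
many atoms. So some point $q\in\Delta$ is an atom of none of these measures.

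Let $U_n$, $n\ge1$, be the cylinder of length $n$ containing $q$. Let $C_n$ be
the weak$^*$ closed convex hull of $\Delta\setminus U_n$, and put
$$
f_n:=\sigma_{C_n},\qquad f:=\sigma_C .
$$
Since $q$ is not isolated in $\Delta$, the functions $f_n$ increase pointwise to
$f$. Thus (R) holds.

Consider one of the triples $(p,y_j,\lambda)$, with its maximizer $v$ and its
measure $\nu$. We have $\nu(U_n)\to\nu(\{q\})=0$. For large $n$, let $v_n$ be the
barycenter of the normalized restriction of $\nu$ to $\Delta\setminus U_n$.
Then $v_n\in C_n$ and $\|v_n-v\|\le2\nu(U_n)\to0$. By \eqref{mS},
$$
\liminf_nm_{C_n}(p,y_j,\lambda)\ge m_C(p,y_j,\lambda).
$$
By the uniform Lipschitz property, this inequality extends to all $y\in X$ and
$\lambda\ge0$. Hence $(\mathrm L_p)$ holds for every $p\in D$.

Finally, $(q-v)(x_{U_n})\ge1/2$ for all $v\in C_n$, so $d(q,C_n)\ge1/4$. Since
$\partial f_n(x)\subset C_n$ and $q\in C=\partial f(0)$, the assertions on
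subgradients follow. Moreover, $m_{C_n}(q,0,1)=-d(q,C_n)\le-1/4$, whereas
$f-q\ge0$. So $q\notin W$.
\finpf

For instance, $t(\ell_1)=t(C[0,1])=\cont$. Combining the two parts also gives
the number of perturbations needed for arbitrary lsc functions, whether or not
$X$ has the Schur property.

\begin{cor}
The least cardinality of a test set for $\LSC(X)$ is $\aleph_0$ if $X^*$ is
separable, and $\cont$ otherwise. Moreover, every norm closed subset of $X^*$ is
the set $W$ of some $f_n,f\in\LSC(X)$ if and only if $X^*$ is separable.
\end{cor}
\pf
If $X^*$ is separable, then $X$ fails the Schur property, and
Theorem~\ref{dense} gives both statements. Suppose that $X^*$ is not separable.
A test set for $\LSC(X)$ is a test set for $\Gamma(X)$, so the first statement
follows from Theorem~\ref{continuum}. Distinct points of $\Delta$ are at
distance at least $1/4$, so $X^*$ has $2^{\cont}$ norm closed subsets. But there
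are only $\cont$ sequences of lsc functions on the separable space $X$.
\finpf

\end{document}
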